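# WHICH ROWS SHOULD A CERTIFIED GRAMMAR-CONDITIONAL SAMPLER ACQUIRE? OPTIMAL QUERY ORDERS, SLACK AND RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The corrected target of a grammar-constrained verifier can be certified from part of the model's next-token table. If the acquired rows resolve valid mass $L$ and leave frontier mass $R$, the resolved-leaf law is within $R/(L+R)$ of the conditional law in total variation (TV). For fixed rows this certificate is known to be optimal up to a factor two. We determine how well the rows can be chosen. On finite token tries of unrestricted depth, we compare a policy that must certify level $\delta$ with the smallest row set, chosen in hindsight, that certifies $\varepsilon<\delta$. The optimal deterministic ratio of row counts is exactly $\delta/(\delta-\varepsilon)$, whereas the mass-first order loses a factor linear in the depth at fixed levels with $\varepsilon+\delta<1$. A deterministic row overhead $\eta$ thus costs slack $\delta/\varepsilon=1+1/\eta$. Randomization lowers this price exponentially: provided $\varepsilon(1+1/\eta)\le1/2$, slack $(1+o(1))\ln(1/\eta)$ is necessary and sufficient as $\eta\to0$, with rows counted in expectation and the certificate holding on every run. When the certificate is also averaged, we find the exact trade-off for all parameters; with no overhead the best level is $\varepsilon\ln(e/\varepsilon)$. The lower bounds hold for every worst-case TV certificate computed from the rows.

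## 1 INTRODUCTION

An ideal speculative verifier reproduces the target it receives (Leviathan et al., 2023). To obtain the grammar-conditional law $\mu^\star$, that target must weight each token by its probability of a valid completion (Park et al., 2024). On a finite token trie, the full table of these weights takes one model row per non-terminal prefix.

Anonymous (2026) shows how to stop earlier, with the observable certificate $R/(L+R)$. Proposition 9 of that paper proves that the same rows cannot support a guarantee less than half as large. The order of the queries is explicitly left outside that result, and it is where the paper's registered cost test fails: mass-first querying needs a median 0.934 of the table to certify level 0.02. We ask how much any order can achieve.

**What is new.** The closest optimality result for a query order is Theorem 4.6 of BEAVER (Wadhwa et al., 2025). It shows that mass-first search is optimal for making *each* unresolved prefix light. A TV guarantee needs the *total* unresolved mass to be small, and for that objective we show that mass-first search is far from optimal. To our knowledge, no competitive bound for this objective was known. We give matching upper and lower bounds.

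**Contributions.**

1. *The deterministic optimum.* For $0<\varepsilon<\delta<1$, the best deterministic ratio is exactly $\delta/(\delta-\varepsilon)$ by Theorem 5. One order attains it for all pairs of levels at once. For fixed levels with $\varepsilon+\delta<1$, mass-first querying has ratio $\Theta(T)$ at depth $T$ by Proposition 4.
2. *The exact trade-off for averaged certificates.* Theorem 6 gives the smallest expected certificate for every benchmark level and every ratio.
3. *An exponential gain without averaging the certificate.* For $\eta\le1/2$ and $\varepsilon(1+1/\eta)\le1/2$, freezing random parts of the frontier gives ratio $1+\eta$ with slack $\ln(1/\eta)+O(\sqrt{\ln(1/\eta)})$ on every run. The leading constant is optimal by Theorem 7.

Table 1: Smallest slack $\delta/\varepsilon$ that permits ratio $1+\eta$, for $\eta\le1/2$ and $\varepsilon(1+1/\eta)\le1/2$. Here $\Lambda=\ln(1+1/\eta)$. The last three rows range over tries of every depth.

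| Policy | Certificate holds | Smallest slack | Result |
|---|---|---|---|
| Mass-first, depth $T$ | on every run | at least $\frac{T+1}{1+\eta}-2$, if $\varepsilon+\delta<1$ | Proposition 4 |
| Best deterministic | on every run | exactly $1+1/\eta=e^{\Lambda}$ | Theorem 5 |
| Best randomized | in expectation | exactly $(1+\eta)\Lambda$ | Theorem 6 |
| Best randomized | on every run | between $(1+\eta)\Lambda$ and $\Lambda+9\sqrt\Lambda+10$ | Theorem 7 |

## 2 RELATED WORK

**Certificates from partial exploration.** Bounding posterior probabilities by unexplored mass goes back at least to Poole (1993). BEAVER applies frontier bounds to language models and compares mass-first search with a sampling rule empirically. Křetínský & Meggendorfer (2020) study $\varepsilon$-cores, sets of states of a Markov decision process that are left with probability below $\varepsilon$. They prove that finding a smallest core is NP-hard and give a best-effort algorithm. CARS (Parys et al., 2026) draws exact samples without certifying a table, which is a different task.

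**Search orders.** Our deterministic policy orders prefixes by the slenderness cost of Orseau et al. (2024). They introduce this key and its work-sharing interpretation to bound the number of steps needed to reach a goal node. The key is theirs; its guarantee against the smallest certificate, and its optimality for that purpose, are proved here.

**Competing with hindsight.** Charikar et al. (2002) compare query strategies with the cheapest certificate, and balance effort across alternatives. Weighted ray search (Angelopoulos & Panagiotou, 2017) collects a prescribed weight from hidden targets, with no slack and an optimal ratio linear in the number of rays. Our hard instances are also ray-like. We borrow the comparison under slack from Sleator & Tarjan (1985), random stopping thresholds from Karlin et al. (1994), and systematic sampling from Madow (1949).

## 3 WHAT A POLICY SEES, AND WHAT IT IS COMPARED WITH

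**Setup.** The event is a finite token trie whose leaves are the valid strings and whose root is non-terminal. The *row* of a non-terminal prefix $v$ gives the probabilities of its children. Zeros are allowed, and any remaining probability lies on tokens outside the event. An *instance* is a trie with its rows. Write $p(v)$ for the product of probabilities along the path to $v$, and assume that the total leaf mass $Z$ is positive. The conditional law is $\mu^\star(x)=p(x)/Z$.

A *row set* $Q$ is an ancestor-closed set of non-terminal prefixes. It makes the root and all children of its members visible. The *frontier* $F(Q)$ consists of the visible non-terminals outside $Q$. Let $L(Q)$ be the mass of the visible leaves and $R(Q)$ the mass of the frontier, and put
$$U(Q)=L(Q)+R(Q)\ge Z,\qquad c(Q)=R(Q)/U(Q).$$
If $L(Q)>0$, normalizing the visible leaves gives a law $q_{\rm leaf}$ with $\mathrm{TV}(q_{\rm leaf},\mu^\star)=1-L(Q)/Z\le c(Q)$. If $L(Q)=0$, then $c(Q)=1$ and any law may be used.

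Querying a frontier prefix replaces it by children of no greater total mass. So as $Q$ grows, $L$ never decreases, while $U$ and $c=1-L/U$ never increase.

**Definition 1** (Policies, ratio and slack)**.** A *policy* knows the trie and all numerical parameters. It queries frontier prefixes adaptively and stops with a row set $Q$ of size $N$. For $0<\varepsilon<1$, let
$$\mathrm{OPT}(\varepsilon)=\min\{|S|:\ S\text{ is a row set with }c(S)\le\varepsilon\}.$$
The policy has *ratio* $C$ if $\mathbb E N\le C\cdot\mathrm{OPT}(\varepsilon)$ on every instance. It has *sure level* $\delta$ if $c(Q)\le\delta$ with probability one on every instance, and *mean level* $\delta$ if $\mathbb E\,c(Q)\le\delta$ on every instance. Its *slack* is $\sigma=\delta/\varepsilon$. Expectations are over the policy's coins.

By convexity, a mean level bounds the TV error of an output averaged over those coins. A sure level bounds the error of every table the policy returns.

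### 3.1 Little of any frontier is dispensable

**Lemma 2** (Dispensable mass)**.** *If $c(S)\le\varepsilon$, then every row set $Q$ satisfies*
$$\sum_{v\in F(Q)\setminus S}p(v)\le\varepsilon\,U(Q).$$

*Proof.* Each prefix in the sum belongs to $F(Q\cup S)$. By monotonicity, $R(Q\cup S)=c(Q\cup S)\,U(Q\cup S)\le c(S)\,U(Q)$. □

Thus at least a fraction $1-\varepsilon/c(Q)$ of the frontier mass lies in the unknown optimal set.

### 3.2 A clock that charges work to the optimum

Fix a starting row set $B$. Give each non-terminal $v\notin B$ the *key*
$$t(v)=\sum_{u\preceq v,\ u\notin B}\frac1{p(u)},$$
where $u\preceq v$ means that $u$ is $v$ or an ancestor of $v$. The key is infinite if $p(v)=0$, and it is known as soon as $v$ is visible.

For $s\ge0$, let $Q_s=B\cup\{v\notin B:t(v)\le s\}$, with associated values $R_s$, $U_s$ and $c_s$. A non-terminal $v\notin B$ of positive mass lies in $F(Q_s)$ exactly when $s$ belongs to
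$$I(v)=\big[\,t(v)-1/p(v),\ t(v)\,\big).$$
In other words, each frontier prefix receives work at rate $p(v)$ and is queried after one unit of work.

**Lemma 3** (Accounting)**.** *Let $c(S)\le\varepsilon$. Suppose that a procedure starting from $B$ never queries a prefix of mass zero, and that for every non-terminal $v\notin B$ of positive mass and every $s\in I(v)$,*
$$\Pr[v\text{ is queried}]\le C\,(1-\varepsilon/c_s)^+ .$$
*Then it makes at most $C\,|S\setminus B|$ queries in expectation.*

*Proof.* Since $\int_{I(v)}p(v)\,ds=1$, the expected number of queries is
$$\int_0^\infty\sum_{v\in F(Q_s)}p(v)\Pr[v\text{ is queried}]\,ds\ \le\ C\int_0^\infty(R_s-\varepsilon U_s)^+\,ds .$$
By Lemma 2,
$$\int_0^\infty(R_s-\varepsilon U_s)^+ds\ \le\ \int_0^\infty\sum_{v\in F(Q_s)\cap S}p(v)\,ds\ \le\ |S\setminus B|.\qquad\square\tag{1}$$

## 4 A HIERARCHY OF QUERY POLICIES

**Tier 0, Mass-first.** This policy queries a heaviest frontier prefix until $c\le\delta$.

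**Proposition 4** (Mass-first pays for depth)**.** *Let $0<\varepsilon<\delta$, $\varepsilon+\delta<1$ and $T\ge2$. On tries whose leaves have depth at most $T$, the worst-case ratio of mass-first querying lies between*
$$\frac{T+1}{\sigma+2}\qquad\text{and}\qquad 1+\frac{T}{(1-\varepsilon)(\sigma-1)} .$$

The proof is in Section A.1. A long dispensable path can hold the policy for its whole length if it is slightly heavier than the prefixes that matter.

**Tier 1, Clock order.** With $B=\emptyset$, the policy $\mathrm{Clock}(\theta)$ queries a frontier prefix of smallest key until $c\le\theta$. It needs only a priority queue, and its order does not depend on any level.

**Theorem 5** (Deterministic optimum)**.** *Let $0<\varepsilon<\delta<1$. The policy $\mathrm{Clock}(\delta)$ has sure level $\delta$ and ratio $\delta/(\delta-\varepsilon)$. No deterministic policy of level $\delta$ has a smaller ratio.*

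The proof is in Section A.2. For example, the clock order certifies 0.10 with at most 1.25 times the rows that any order needs for 0.02.

**Tier 2, Random threshold.** For $C>0$ define
$$G(x)=\min\{1,\ C(1-\varepsilon/x)^+\}.$$
Draw $\theta\in(0,1]$ with $\Pr[\theta<x]=G(x)$ for $0<x\le1$, placing the remaining probability at $\theta=1$. Then run $\mathrm{Clock}(\theta)$.

**Theorem 6** (Exact trade-off for mean levels)**.** *For $0<\varepsilon<1$ and $C>0$, the smallest mean level of any policy of ratio $C$ is*
$$\psi(C,\varepsilon)=\begin{cases}\varepsilon\,C\ln\dfrac{C}{C-1},& C(1-\varepsilon)\ge1,\\[2mm] 1-C\big(1-\varepsilon-\varepsilon\ln(1/\varepsilon)\big),& C(1-\varepsilon)\le1.\end{cases}$$
*The random-threshold policy attains it. In particular, $\psi(1,\varepsilon)=\varepsilon\ln(e/\varepsilon)$.*

The proof is in Section A.4. With the rows that hindsight needs for 0.02, the best attainable mean level is about 0.098.

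**Tier 3, Random freezing.** A random threshold saves rows by sometimes returning a poor table. To obtain a sure level, we abandon a small random part of the frontier on every run. The rows saved in that part compensate for the rows wasted elsewhere. Put
$$\lambda=\varepsilon(1+1/\eta),\qquad\Lambda=\ln(1+1/\eta),\qquad K=\sqrt\Lambda,\qquad b=K+1 .$$

**Algorithm 1** Random freezing.

1. While $c>\lambda$, query a frontier prefix $v$ drawn with probability $p(v)/R$. Let $U_0$ be the value of $U$ at the end of this phase.
2. While some frontier prefix has mass above $\varepsilon U_0$, query it. Let $B$ be the resulting row set, and compute keys from $B$.
3. Draw $\xi$ uniformly from $[0,1)$. The *checkpoints* are the integers $i\ge0$ for which $\lambda_i:=\lambda e^{K(\xi-i)}$ exceeds $b\varepsilon$. A frontier prefix is *active* unless it has been *frozen*, and $a$ denotes the current active mass. Repeat:
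   - (i) While some unused checkpoint $i$ has $a\le\lambda_iU$, use the smallest one. To use it, freeze a random set of active prefixes that contains each with probability $\pi_i=b\varepsilon/\lambda_i$ and always has mass at most $\pi_ia+\varepsilon U_0$.
   - (ii) If $a\le b\varepsilon U$, stop.
   - (iii) Query an active prefix of smallest key.

Frozen prefixes stay in the frontier and count towards $R$ and $U$. Section A.5 constructs the random set in (i).

**Theorem 7** (Randomized policies with a sure level)**.**

*(a) If $0<\eta\le1/2$ and $\varepsilon(1+1/\eta)\le1/2$, Algorithm 1 has ratio $1+\eta$ and sure level*
$$\varepsilon\big(\Lambda+9\sqrt\Lambda+10\big).$$

*(b) Let $\eta>0$. A policy of ratio $1+\eta$ and sure level $\delta<1$ satisfies*
$$\frac{\delta}{1-\delta}\ \ge\ \frac{\varepsilon}{1-\varepsilon}\,(1+\eta)\Lambda ,$$
*and also $\delta\ge\varepsilon(1+\eta)\Lambda$ if $\varepsilon(1+1/\eta)\le1$. In particular, no policy of sure level below one has ratio one.*

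*(c) If $\delta<1$ and $\delta/\varepsilon<k/(k-1)$ for an integer $k\ge2$, every policy of sure level $\delta$ has ratio at least $k$.*

The proofs are in Sections A.5 and A.6. Parts (a) and (b) show an exponential gain over Theorem 5 at small overhead. Part (c) shows that at slack below two, randomization lowers the ratio by at most one.

## 5 HARD INSTANCES, OTHER CERTIFICATES AND DRAFTS

**Combs.** A *comb* is a path of non-terminals $v_1,\dots,v_H$. Each $v_j$ with $j<H$ also has one leaf child, and $v_H$ has $m\ge1$ leaf children. A row either *passes*, putting all its mass on $v_{j+1}$, or *exits*, putting all its mass on a fixed leaf child. The row of $v_H$ always exits. The *length* of the comb is the index of its first exit, and the comb is *open* until that row has been queried.

A *comb instance* has a root with one leaf child of mass $1-M$ and $k$ combs of mass $M/k$ each. Let $\varphi$ be the fraction of open combs. Once the root has been queried,
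$$U=1,\qquad c=M\varphi .\tag{2}$$
In the *dying* variant, $M<1$ and exits put their mass outside the event. Then $L=1-M$ and $R=M\varphi$ once the root has been queried.

**Lemma 8** (Memoryless combs)**.** *Fix $M$, $m$, one of the two variants, $x\ge0$ and $0<y<1$. Let $\mathrm{OPT}^y$ be the fewest rows that give $\varphi\le y$. Suppose that a policy has $\mathbb E\varphi\le x$ and $\mathbb EN\le C\cdot\mathrm{OPT}^y$ on all these instances. Then*
$$1-x\le C\,h(y),\qquad h(y):=1-y-y\ln(1/y).$$

The proof is in Section A.3.

**Other certificates.** Assume that every non-terminal prefix has a next token outside the event. Let $V(Q)$ be the infimum, over laws $q$ on the leaves, of the supremum of $\mathrm{TV}(q,\mu^\star)$ over instances consistent with the rows in $Q$. Proposition 9 of Anonymous (2026) states that if $L(Q)>0$ and each frontier prefix has at least $m$ leaves below it, then
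$$\tfrac{m}{m+1}\,c(Q)\le V(Q)\le c(Q).\tag{3}$$

**Corollary 9** (Better certificates and drafts)**.** *(a) If some row set of size $n$ has $L>0$ and $V\le\gamma$, where $0<\gamma<1/2$, then $\mathrm{OPT}(2\gamma)\le n$. The upper bounds of Section 4 therefore compete with any sampler and any order, on taking $\varepsilon=2\gamma$.*

*(b) The lower bounds of Theorems 5–7 remain true when $V$ replaces $c$ for both the policy and the benchmark. They also remain true when the policy has free access to a draft promised to agree with the target's rows at all but at most one position of each valid string of positive probability.*

The proof is in Section A.7.

## 6 DISCUSSION AND SCOPE

The choice of rows and the choice of sampler limit certification in different ways. Changing the sampler gains at most a factor two in the level, by (3). Changing the order can gain a factor proportional to the depth in rows, and Theorems 5–7 bound what remains after that.

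Inequality (1) also gives a diagnostic. With $B=\emptyset$, the part of its left-hand integral observed during a clock run is a lower bound on $\mathrm{OPT}(\varepsilon)$. A run can therefore show that an instance is expensive for every order. We report no experiments and do not claim that the clock order would pass the registered test of Anonymous (2026).

Our cost is the number of exact rows, not batched forwards or wall clock. The lower bounds of Theorems 5–7 let the depth and the root degree grow, so shallow tries may admit better trade-offs. They do not constrain exact samplers that produce no certificate.

Sure randomized policies are not completely characterized. Theorem 7(a) requires $\varepsilon(1+1/\eta)\le1/2$, and its additive term is not matched by the lower bound. With the stated constants, it improves on Theorem 5 only for $\eta$ below about 0.03.

## A PROOFS

Throughout, $S$ is a row set with $c(S)\le\varepsilon$ and $|S|=\mathrm{OPT}(\varepsilon)$.

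### A.1 Proof of Proposition 4

**Step 1: the upper bound.** Let $Q$ be the row set just before the last query, and $w$ the mass of the last queried prefix. The largest frontier mass never increases. Hence every queried prefix has mass at least $w$, and every prefix in $F(Q)$ has mass at most $w$. Since $c(Q)>\delta$, Lemma 2 gives
$$|S|\,w\ge\sum_{v\in F(Q)\cap S}p(v)>(\delta-\varepsilon)\,U(Q)\ge(\delta-\varepsilon)Z .$$
Non-terminals outside $S$ lie at or below $F(S)$. At each of the at most $T$ non-terminal depths, their total mass is therefore at most
$$R(S)\le\frac{\varepsilon L(S)}{1-\varepsilon}\le\frac{\varepsilon Z}{1-\varepsilon}.$$
So the number of queries outside $S$ is at most
$$\frac{T\varepsilon Z}{(1-\varepsilon)w}\le\frac{T\,|S|}{(1-\varepsilon)(\sigma-1)} .$$

**Step 2: the lower bound.** Let $g=\lfloor\sigma\rfloor+1$. Choose $w<\varepsilon$ with $\delta<gw\le1-\varepsilon$, which is possible because $\delta/g<\varepsilon$ and $\delta<1-\varepsilon$. Use combs with $H=T-1$. The root gives mass $\varepsilon$ to one comb of length $T-1$, mass $w$ to each of $g$ combs of length one, and the rest to a leaf.

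The root and the short combs certify $\varepsilon$, so $\mathrm{OPT}(\varepsilon)\le1+g\le\sigma+2$. Mass-first queries the root and then the whole long comb. It still has $c=gw>\delta$, so it makes at least $T+1$ queries. □

### A.2 Proof of Theorem 5

**Step 1: the clock.** Consider $\mathrm{Clock}(\theta)$ for any $\theta>0$. It never queries a prefix of mass zero, because $c>\theta$ implies that some frontier key is finite. Keys increase along paths. So when $v$ is queried, every non-terminal of smaller key has been queried already. The current row set thus contains $Q_s$ for each $s\in I(v)$, and its certificate exceeds $\theta$. By monotonicity,
$$v\text{ is queried}\ \Longrightarrow\ c_s>\theta\ \text{ for all }s\in I(v).\tag{4}$$
For $\theta=\delta$, the conclusion gives $1\le(1-\varepsilon/c_s)/(1-\varepsilon/\delta)$. Lemma 3 therefore applies with $C=\delta/(\delta-\varepsilon)$.

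**Step 2: parameters of the lower bound.** Let $0<C<\delta/(\delta-\varepsilon)$. Choose $M\in(\delta,1)$ close to $\delta$ and integers $1\le j<k$ such that
$$1-\varepsilon/M\le j/k<1/C .$$
The *reference instance* is the comb instance in which all rows pass except those at the $v_H$. On it, the certificate exceeds $\delta$ until some comb has received $H$ queries. A policy of level $\delta$ therefore makes at least $H$ comb queries.

**Step 3: hiding the exits.** Let $n_i$ be the number of the first $H-1$ comb queries that fall in comb $i$. In each of the $j$ combs with the smallest $n_i$, make row $n_i+1$ an exit. These first queries receive the same answers as before, so the policy makes at least $H$ queries on the new instance too.

Closing those $j$ combs gives $c=M(1-j/k)\le\varepsilon$, and so
$$\mathrm{OPT}(\varepsilon)\le1+j(H-1)/k+j .$$
As $H\to\infty$, the resulting lower bound on the ratio tends to $k/j>C$. □

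### A.3 Proof of Lemma 8

**Step 1: a random instance.** Fix $\beta\in(0,1)$. Let $\ell$ be the least integer with $(1-\beta)^\ell<y$, and take $H>\ell$. Let each row $v_j$ with $j<H$ exit independently with probability $\beta$. The hypotheses remain true after averaging over this instance.

**Step 2: the policy.** Given the past, a query to such a row finds an exit with probability $\beta$. A comb closed by its last row must have length $H$, which has probability $(1-\beta)^{H-1}$. Counting closed combs gives
$$k(1-x)\le\beta\,\mathbb EN+k(1-\beta)^{H-1}.$$

**Step 3: hindsight.** Query the root and close exactly the combs of length at most $\ell$. The expected cost per comb is
$$\sum_{j\le\ell}j\beta(1-\beta)^{j-1}=\frac{1-(1-\beta)^\ell(1+\beta\ell)}{\beta}.$$
By the law of large numbers, this leaves $\varphi\le y$ with probability tending to one as $k\to\infty$. Otherwise $1+kH$ rows suffice. For fixed $\beta$ and $H$, it follows that
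$$\beta\,\mathbb E\,\mathrm{OPT}^y\le k\big[1-(1-\beta)^\ell(1+\beta\ell)\big]+o(k).$$

**Step 4: limits.** Combine Steps 2 and 3, divide by $k$, and let $k\to\infty$:
$$1-x-(1-\beta)^{H-1}\le C\big[1-(1-\beta)^\ell(1+\beta\ell)\big].$$
Now let $H\to\infty$ and then $\beta\to0$. In the last limit, $(1-\beta)^\ell\to y$ and $\beta\ell\to\ln(1/y)$. □

### A.4 Proof of Theorem 6

**Step 1: the upper bound.** By (4), for $s\in I(v)$,
$$\Pr[v\text{ is queried}]\le\Pr[\theta<c_s]=G(c_s)\le C(1-\varepsilon/c_s)^+ .$$
Lemma 3 gives ratio $C$. The final certificate is at most $\theta$.

Put $M_*=\varepsilon C/(C-1)$ if $C(1-\varepsilon)\ge1$, and $M_*=1$ otherwise. Then $\varepsilon<M_*\le1$ and
$$\mathbb E\theta=\int_0^1(1-G(x))\,dx=\varepsilon+\int_\varepsilon^{M_*}\Big(1-C+\frac{C\varepsilon}{x}\Big)dx=M_*\big(1-C\,h(\varepsilon/M_*)\big).$$
Substituting the two values of $M_*$ gives the two expressions for $\psi(C,\varepsilon)$.

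**Step 2: the lower bound.** Take any policy of ratio $C$ and mean level $\delta$, and any $M\in(\varepsilon,1)$. On comb instances $c\ge M\varphi$, with equality after the root query by (2). Hence $\mathbb E\varphi\le\delta/M$ and $\mathrm{OPT}(\varepsilon)=\mathrm{OPT}^{\varepsilon/M}$. Lemma 8 gives
$$\delta\ge M\big(1-C\,h(\varepsilon/M)\big).$$
Let $M\to M_*$. □

### A.5 Proof of Theorem 7(a)

The assumption $\eta\le1/2$ gives $K\ge1$. Every checkpoint has $\pi_i<1$.

**Step 1: the frozen sets exist.** Sort the active masses as $w_1\ge\dots\ge w_n$, and write $\pi=\pi_i$. By phase 2, $w_1\le\varepsilon U_0$. Draw a fresh uniform $\zeta\in[0,1)$, and freeze item $j$ if $[(j-1)\pi,j\pi)$ contains a point of $\zeta+\mathbb Z$. Each item is frozen with probability $\pi$.

Let $f$ equal $w_j$ on the $j$th interval and zero after the last one. Since $f$ is non-increasing, the frozen mass is
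$$\sum_{r\ge0}f(\zeta+r)\le w_1+\int_0^\infty f\le\varepsilon U_0+\pi a .$$

**Step 2: the cost of phases 1 and 2.** By Lemma 2, each query of phase 1 belongs to $S$ with conditional probability at least $1-\varepsilon/\lambda=1/(1+\eta)$. In phase 2 we have $U\le U_0$, so Lemma 2 puts every queried prefix in $S$. Summing over the queries gives
$$\mathbb E|B|\le(1+\eta)\,\mathbb E|B\cap S|.\tag{5}$$

**Step 3: which checkpoints precede a query.** Condition on phases 1 and 2. This fixes $B$, the keys and the reference sets $Q_s$. Phase 3 never queries a prefix of mass zero, because (iii) is reached only with $a>0$.

Fix a non-terminal $v\notin B$ of positive mass and $s\in I(v)$. Put $x=c_s$, so that $0<x\le c(B)\le\lambda$.

Suppose that $v$ is queried. Since $t(v)>s$, there is a first execution of (iii) that selects a key above $s$, and it occurs no later than the query of $v$. Just before that execution, the row set is contained in $Q_s$ and all active keys exceed $s$. Every active prefix therefore lies in $F(Q_s)$. Thus $a\le R_s$ and $U\ge U_s$, which gives
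$$a\le xU .$$
Instructions (i) and (ii) have just been passed. Consequently $x>b\varepsilon$, and every checkpoint with $\lambda_i\ge x$ has already been used.

**Step 4: the probability of a query.** If $x\le b\varepsilon$, Step 3 shows that $v$ is never queried. Otherwise let $i^*$ be the largest index with $\lambda_{i^*}\ge x$. It exists because $\lambda_0\ge\lambda\ge x$, it is a checkpoint, and it depends only on $\xi$.

For $v$ to be queried, checkpoint $i^*$ must be used first. At that moment the unique frontier prefix $u\preceq v$ must be active and must escape freezing. Hence
$$\Pr[v\text{ is queried}\mid\xi]\le1-b\varepsilon/\lambda_{i^*}.$$
The number $K^{-1}\ln(\lambda_{i^*}/x)$ is the fractional part of $\xi+K^{-1}\ln(\lambda/x)$, so it is uniform on $[0,1)$. Therefore
$$\mathbb E\Big[\frac{b\varepsilon}{\lambda_{i^*}}\Big]=\frac{\varepsilon}{x}\cdot\frac{(K+1)(1-e^{-K})}{K}\ge\frac\varepsilon x ,$$
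where the inequality follows from $e^K\ge K+1$.

In both cases, $\Pr[v\text{ is queried}]\le(1-\varepsilon/c_s)^+$. By Lemma 3, phase 3 makes at most $|S\setminus B|$ queries in conditional expectation. Adding (5) gives $\mathbb EN\le(1+\eta)|S|$.

**Step 5: the certificate on every run.** Let $L_*$, $a_*$ and $z$ be the final resolved, active and frozen masses, and put $U_*=L_*+a_*+z$. Phase 1 ends with $c\le\lambda\le1/2$, so its resolved mass is at least $U_0/2$. Hence $U_0\le2U_*$.

Let $a^{(i)}$ and $U^{(i)}$ be the values of $a$ and $U$ just before checkpoint $i$ is used. Resolved and frozen masses never decrease, so $U^{(i)}\le U_*+a^{(i)}$. Since $a^{(i)}\le\lambda_iU^{(i)}$, this checkpoint freezes mass at most
$$b\varepsilon U^{(i)}+\varepsilon U_0\le(b+2)\,\varepsilon U_*+b\varepsilon\,a^{(i)} .$$
Moreover $a^{(i)}\le\min\{\lambda,\lambda_i\}\,U_0$ and $\lambda_i\le\lambda e^{-K(i-1)}$. Using $\lambda U_0\le U_*$ and $K\ge1$,
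$$\sum_i a^{(i)}\le U_*\Big(1+\frac1{1-e^{-1}}\Big)\le3U_* .$$
Every checkpoint satisfies $i<\xi+\Lambda/K<K+1$, so there are at most $K+2$ of them. Finally, $a_*\le b\varepsilon U_*$. Altogether,
$$c=\frac{z+a_*}{U_*}\le\varepsilon\big[(b+2)(K+2)+4b\big]=\varepsilon\,(K^2+9K+10).\qquad\square$$

### A.6 Proof of Theorem 7(b) and (c)

**Step 1: part (b).** A sure level is also a mean level. When $\varepsilon(1+1/\eta)\le1$, Theorem 6 therefore gives $\delta\ge\varepsilon(1+\eta)\Lambda$.

For the bound on the odds, let $y=\eta/(1+\eta)$ and
$$\omega=\frac{\delta/(1-\delta)}{\varepsilon/(1-\varepsilon)} .$$
Use dying combs, with $M\in(0,1)$ determined by $My/(1-M)=\varepsilon/(1-\varepsilon)$. After the root query, $c\le\varepsilon$ is equivalent to $\varphi\le y$, and $c\le\delta$ is equivalent to $\varphi\le\omega y$. The policy must query the root because $\delta<1$. Lemma 8 gives
$$1-\omega y\le(1+\eta)\,h(y)=1-(1+\eta)\,y\Lambda ,$$
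so $\omega\ge(1+\eta)\Lambda$. A policy of ratio one would satisfy this for every $\eta>0$, which is impossible.

**Step 2: the instance for part (c).** Choose $M\in(\delta,1)$ with $M(1-1/k)\le\varepsilon$. Start from the reference instance of Section A.2 with $k$ combs. Pick one comb uniformly, and let each of its rows before the last exit independently with probability $\beta$. Closing that comb certifies $\varepsilon$, so
$$\mathbb E\,\mathrm{OPT}(\varepsilon)\le1+1/\beta .$$

**Step 3: the search cost.** Fix the policy's coins. Almost surely, it makes at least $H$ comb queries on the reference instance. For $n<H$, let $n_i$ count those of its first $n$ comb queries that fall in comb $i$. The random instance gives the same $n$ answers with probability
$$\frac1k\sum_{i=1}^k(1-\beta)^{n_i}\ge(1-\beta)^{n/k},$$
by convexity. In that event the policy makes another comb query. Hence
$$\mathbb EN\ge\sum_{n=0}^{H-1}(1-\beta)^{n/k}.$$
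Letting $H\to\infty$, the ratio is at least
$$\frac{1}{(1+1/\beta)\big(1-(1-\beta)^{1/k}\big)},$$
which tends to $k$ as $\beta\to0$. □

### A.7 Proof of Corollary 9

**Step 1: part (a).** Every non-terminal has at least one leaf below it, so (3) gives $c\le2V\le2\gamma$.

**Step 2: other certificates.** The lower bounds of Theorems 5–7 use only comb instances with $M<1$, and they hold for every $m$. On these instances, $L>0$ after the root query and each non-terminal has at least $m$ leaves below it. So (3) applies. It also holds for $Q=\emptyset$: there are at least $m+1$ leaves, and $\mu^\star$ can be concentrated on the one to which $q$ gives least probability.

A policy of level $\delta$ under $V$ thus has level $\delta(m+1)/m$ under $c$ on these instances. Its benchmark under $V$ is at most $\mathrm{OPT}(\varepsilon)$, because $V\le c$. Apply each lower bound and let $m\to\infty$. The bounds are continuous in $\delta$, and the hypothesis of Theorem 7(c) is a strict inequality, so each passes to the limit.

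**Step 3: drafts.** Use the reference instance as the draft. It is determined by the trie, $M$ and the variant, so it reveals nothing about the hidden exits. Along a valid string of positive probability, it can differ from the target only at the exit row. □
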